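\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem*{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PW}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Fermi-sphere point processes in arbitrary dimension:\\ a short proof of existence, hyperuniformity,\\ and the large-cavity law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Torquato, Scardicchio and Zachary extended the sine point process to every dimension $d$ by filling a Fermi sphere. We give a short, self-contained proof of the main properties of their process at unit density. A single Laplace expansion yields both its existence and its identification with the free Fermi gas, and hyperuniformity follows from the kernel. We then write the conditional nearest-neighbor functions as maxima over band-limited functions. The bounds on the exclusion probabilities and their hard-core limit as $d\to\infty$ follow in a few lines. We also prove that, for fixed $d$ and $r\to\infty$, a ball of radius $r$ is empty with probability $\exp[-\kappa(d)r^{d+1}+O(r^d)]$, whether it is centered at a fixed location or at a point of the process (that point not being counted). The constant $\kappa(d)$ is the one computed by Gouraud, Le Doussal and Schehr. Random-matrix limits, Coulomb gases and Painlev\'e asymptotics are replaced by one Bessel identity and the inequality $p+1/p\ge2$.
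\end{abstract}

\noindent\textit{Keywords}: Point processes, Fermions, Hyperuniformity, Hole probability, Band-limited functions

\section{Introduction}

The point process on the line with kernel $\sin(\pi r)/(\pi r)$ describes the bulk eigenvalues of large Hermitian random matrices, the ground state of free fermions and, conjecturally, the high zeros of the Riemann zeta function \cite{Me,Mo}. Torquato, Scardicchio and Zachary \cite{TSZ} carried the fermionic description over to $\R^d$ and named the result the Fermi-sphere point process. Our purpose is to prove their main results by a short and elementary route.

Let $v_1(r)$ and $s_1(r)$ be the volume and surface area of a ball of radius $r$ in $\R^d$. Define $D$ and $K$ by $v_1(D)=1$ and $v_1(K)=(2\pi)^d$, so that $D=\Gamma(1+d/2)^{1/d}/\sqrt\pi$ and $K=2\pi D$. For a set $\Omega\subset\R^d$ of volume $(2\pi)^d$, put
\begin{equation}\label{H}
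H(x)=(2\pi)^{-d}\int_\Omega e^{ik\cdot x}\,dk .
\end{equation}
Reference \cite{TSZ} has no numbered theorem. We take its main theorem to be the assertions of its abstract, which are made precise below. The notation is that of \cite{TSZ} and is recalled in Section 2. In particular, $E_V(r)$ and $E_P(r)$ are the probabilities of a cavity of radius $r$ about a fixed location and about a point of the process.

\begin{theorem}
Let $d\ge1$ and let $\Omega$ be the ball $|k|\le K$. Implied constants depend only on $d$.
\begin{enumerate}
\item[(a)] There is a point process in $\R^d$, unique in law, whose $n$-particle densities are
\begin{equation}\label{det}
\rho_n(x_1,\dots,x_n)=\det[H(x_i-x_j)]_{i,j=1}^n\qquad(n\ge1).
\end{equation}
It is the thermodynamic limit of the ground state of spin-polarized free fermions in a periodic box. This part also holds for every bounded Jordan-measurable $\Omega$ of volume $(2\pi)^d$, such as a union of Fermi shells, with the ground state replaced by the state that fills $\Omega$.

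\item[(b)] The process is hyperuniform. With $\alpha$ and $c(d)$ as in \eqref{alpha}, and some constant $b(d)$,
\begin{align*}
S(k)&=1-\alpha(k;K)=\frac{c(d)}{2K}\,k+O(k^3)&&(k\to0),\\
g_2(r)&=1-\frac{J_{d/2}(Kr)^2}{v_1(r)}=1-\frac{2\cos^2[Kr-\pi(d+1)/4]+O(1/r)}{\pi Kr\,v_1(r)}&&(r\to\infty),\\
\sigma^2(R)&=\Big[\frac{c(d)}{2\pi K}\ln R+b(d)\Big]s_1(R)+O(R^{d-2})&&(R\to\infty).
\end{align*}

\item[(c)] For all $r>0$ we have $G_V(r)\ge1$, $G_P(r)\ge g_2(r)$, and
\[
1-v_1(r)\le E_V(r)\le e^{-v_1(r)},\qquad 1-Z(r)\le E_P(r)\le e^{-Z(r)} .
\]

\item[(d)] As $d\to\infty$, the length $D\sim\sqrt{d/(2\pi e)}$ acts as a hard-core diameter: $E_V(sD)$ and $E_P(sD)$ tend to $1$ for fixed $s<1$ and to $0$ for fixed $s>1$, and the mean nearest-neighbor distance $\lambda$ obeys $|\lambda/D-1|\le1/d$. For all $d$ and $s>0$, the spheres of diameter $sD$ about those points that have no other point within distance $sD$ form a packing that covers at most a fraction $2^{-d}$ of space.

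\item[(e)] For fixed $d$ and $r\to\infty$, both pairs $(E,G)=(E_V,G_V)$ and $(E_P,G_P)$ satisfy
\[
G(r)=\frac{2K^{d+1}}{(d+1)!\,s_1(1)}\,r+O(1),\qquad
\ln E(r)=-\kappa(d)\,r^{d+1}+O(r^d),
\]
where $\kappa(d)=2K^{d+1}/[(d+1)\,(d+1)!]$.
\end{enumerate}
\end{theorem}

In \cite{TSZ}, existence rests on the general criterion of Macchi and Soshnikov \cite{Ma,So,HKPV}, and the link to fermions is a separate computation with Wick's theorem. The bounds in (c) are approached through alternating series. For $d\ge2$, the law (e) is inferred from numerical data, without a formula for $\kappa(d)$.

That formula is due to Gouraud, Le Doussal and Schehr \cite{GLS}. They factor $E_V$ over angular momenta and pass through the hard-edge limit of the Laguerre ensemble to reach Bessel-kernel determinants. They then insert the large-order behavior of these determinants, obtained from the Gross--Witten--Wadia model \cite{GW,Wa,Jo} or from the Painlev\'e III equation \cite{TW}, and approximate the angular sum by an integral. A Coulomb-gas derivation appears in \cite{DLS}. The asymptotics for fixed order \cite{Eh} do not suffice when $d\ge2$, because orders comparable to $r$ dominate. We know of no earlier proof of (e) with error bounds for $d\ge2$.

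Our proofs of (a) and (b) use classical ideas, arranged so that the fermion computation itself proves existence. The main simplification is in the treatment of cavities. One extremal formula gives (c) and (d) at once. It also reduces (e) to a uniform estimate that needs no Bessel asymptotics.

Section 2 collects definitions and the textbook facts that we use. Section 3 proves (a) and (b). Section 4 treats the nearest-neighbor functions and proves (c)--(e). Section 5 contains concluding remarks.

\section{Background on Point Processes}

\subsection{Definitions}

A point process is a random locally finite set $X\subset\R^d$. Its $n$-particle densities are defined by
\[
\E\sum_{\xi\subset X,\ |\xi|=n}\varphi(\xi)=\frac1{n!}\int\varphi\,\rho_n
\]
for bounded, compactly supported symmetric $\varphi$, with $\rho_0=1$.

Let $B$ be a bounded Borel set and let $F$ be a measurable function of its finite subsets with $|F|\le1$. Put $F^*(\xi)=\sum_{\eta\subset\xi}(-1)^{|\xi|-|\eta|}F(\eta)$. Inclusion--exclusion gives $F(X\cap B)=\sum_{\xi\subset X\cap B}F^*(\xi)$. Hence, if $\rho_n\le2^n$ for all $n$,
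\begin{equation}\label{IE}
\E F(X\cap B)=\sum_{n\ge0}\frac1{n!}\int_{B^n}F^*\rho_n,\qquad |F^*(\xi)|\le2^{|\xi|},
\end{equation}
and the series converges absolutely. This device goes back to Lenard \cite{Le}.

For a homogeneous isotropic process of unit density, the pair correlation function is $g_2(|x|)=\rho_2(0,x)$. The structure factor is $S(|k|)=1+\int(g_2-1)e^{-ik\cdot x}dx$, and the cumulative coordination number is $Z(r)=\int_{B_r}g_2$, where $B_r=\{|x|<r\}$. The variance of the number of points in $B_R$ is
\[
\sigma^2(R)=v_1(R)\Big[1+\int\big(g_2(|x|)-1\big)\,\alpha(|x|;R)\,dx\Big].
\]
Here $\alpha(r;R)$ is the fraction of a ball of radius $R$ that is covered by a translate at distance $r$. Slicing the two caps of the intersection gives
\begin{equation}\label{alpha}
1-\alpha(r;R)=c(d)\int_0^{\min(r/2R,\,1)}(1-u^2)^{(d-1)/2}du,\qquad c(d)=\frac{2\Gamma(1+d/2)}{\sqrt\pi\,\Gamma[(d+1)/2]}.
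\end{equation}

The probability that $B_r$ is empty is $E_V(r)$. The density of points that have no other point within distance $r$ is $E_P(r)$. By inclusion--exclusion,
\begin{equation}\label{series}
E_V(r)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{B_r^n}\rho_n,\qquad
E_P(r)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{B_r^n}\rho_{n+1}(0,\cdot).
\end{equation}
In either case the conditional nearest-neighbor function $G$ is defined by $-E'(r)/E(r)=s_1(r)G(r)$. The mean nearest-neighbor distance is $\lambda=\int_0^\infty E_P(r)\,dr$.

\subsection{Band-Limited Functions}

Let $\PW_n(z)$ be the space of $f\in L^2(\R^n)$ whose Fourier transform vanishes for $|k|>z$. Such an $f$ is analytic, so it vanishes outside a ball only if it is zero. Two operations will be useful.
\begin{itemize}
\item Restriction to an affine hyperplane maps $\PW_{n+1}(z)$ into $\PW_n(z)$. Indeed, it integrates the transform, times a phase, along parallel chords of the ball $|k|\le z$, and the result is in $L^2$ by Cauchy--Schwarz.
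\item For a unit vector $\omega$, multiplication by $\sin(\pi\,\omega\cdot x/2)$ maps $\PW_n(z)$ into $\PW_n(z+\pi/2)$. It does not increase $|f|$, preserves $f(\omega)$, and creates a zero at the origin.
\end{itemize}

We use two standard facts from \cite[Ch.~IV]{SW}. First, for a radial function $g$ on $\R^{2\nu+2}$, the Fourier transform acts on $x^{\nu+1/2}g(x)$, up to a constant, as the unitary involution of $L^2(0,\infty)$ with kernel $\sqrt{kx}\,J_\nu(kx)$. Second, let $Y$ be a homogeneous harmonic polynomial of degree $\ell$ on $\R^d$. Then the transform of $g(|x|)Y(x)$ is a constant multiple of $\tilde g(|k|)Y(k)$, where $\tilde g$ is the radial transform of $g$ in dimension $d+2\ell$. In particular,
\begin{equation}\label{Bochner}
g(|x|)Y(x)\in\PW_d(z)\iff g(|x|)\in\PW_{d+2\ell}(z).
\end{equation}
Such products span $L^2(\R^d)$. The number $m_\ell$ of independent $Y$ of degree $\ell$ satisfies $\sum_\ell m_\ell t^\ell=(1+t)/(1-t)^{d-1}$. For $d=1$ this is the splitting into even and odd functions.

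For $\nu\ge-1/2$ and $w>0$ we have \cite{Wat}
\begin{gather}
(w^{-\nu}J_\nu)'=-w^{-\nu}J_{\nu+1},\qquad (w^{\nu+1}J_{\nu+1})'=w^{\nu+1}J_\nu,\qquad w(J_{\nu-1}+J_{\nu+1})=2\nu J_\nu,\label{Bessel}\\
|J_\nu(w)|\le\frac{(w/2)^\nu}{\Gamma(\nu+1)},\qquad J_{d/2}(w)^2=\frac{1+\cos[2w-\pi(d+1)/2]}{\pi w}+O(w^{-2}).\label{Bessel2}
\end{gather}

Finally, we write $a\otimes b$ for the operator $f\mapsto\ip bf\,a$. If $A$ is positive and invertible, Cauchy--Schwarz gives
\begin{equation}\label{CS}
\max_{f\ne0}\frac{|\ip ef|^2}{\ip f{Af}}=\ip e{A^{-1}e}.
\end{equation}

\section{Determinantal Point Processes and Fermionic Gases}

\subsection{Spin-Polarized Fermions in a Periodic Box}

Let $\Omega$ be bounded and Jordan measurable, with volume $(2\pi)^d$. In the periodic box $[-L/2,L/2)^d$, occupy the $N$ plane waves $\phi_k(x)=L^{-d/2}e^{ik\cdot x}$ with $k\in\Omega_L=\Omega\cap(2\pi/L)\mathbb Z^d$. For an $n$-element set $I\subset\Omega_L$, put
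\[
\Delta_I(x_1,\dots,x_n)=\det[\phi_k(x_j)]_{k\in I,\,j\le n}.
\]
Orthonormality of the $\phi_k$ gives $\int\Delta_I\overline{\Delta_{I'}}=n!\,\delta_{II'}$. The fermion wave function is $\Delta_{\Omega_L}/\sqrt{N!}$. When $\Omega$ is the ball, the occupied waves are those of lowest energy, so this is the ground state.

Let $X_L$ be the set of particle positions. Expand $\Delta_{\Omega_L}$ along its first $n$ columns and integrate out the other variables. The complementary minors are orthogonal, so
\begin{equation}\label{Laplace}
\rho_n^L=\frac1{(N-n)!}\int|\Delta_{\Omega_L}|^2\,dx_{n+1}\cdots dx_N=\sum_{|I|=n}|\Delta_I|^2=\det[H_L(x_i-x_j)]_{i,j=1}^n,
\end{equation}
where $H_L(x)=L^{-d}\sum_{k\in\Omega_L}e^{ik\cdot x}$. The last step is the Cauchy--Binet formula. For $n>N$, both $\rho_n^L$ and the last determinant vanish.

\subsection{Thermodynamic Limit}

The function $H_L$ is a Riemann sum for \eqref{H}, so $\rho_n^L$ converges pointwise to the determinant \eqref{det}. Hadamard's inequality gives $\rho_n^L\le H_L(0)^n\le2^n$ for large $L$. By \eqref{IE} and dominated convergence,
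\[
\sup_{|F|\le1}\big|\E F(X_L\cap B)-\E F(X_{L'}\cap B)\big|\le\sum_{n\ge0}\frac{2^n}{n!}\int_{B^n}|\rho_n^L-\rho_n^{L'}|\longrightarrow0\qquad(L,L'\to\infty).
\]
Thus the law of $X_L\cap B$ converges in total variation for every bounded $B$. The limits are consistent as $B$ grows, so Kolmogorov's extension theorem assembles them into a point process $X$.

The sums that define $\rho_n^L$ on $B$ are at most a constant times $2^{|X_L\cap B|}$. They are uniformly integrable, because
\[
\E\,4^{|X_L\cap B|}=\sum_n\frac{3^n}{n!}\int_{B^n}\rho_n^L\le e^{6\,\mathrm{vol}(B)}.
\]
Hence $X$ has the densities \eqref{det}. These satisfy $\rho_n\le1$, so by \eqref{IE} they determine the law of $X$. This proves (a). Uniqueness also shows that $X$ is homogeneous, and isotropic when $\Omega$ is the ball.

Limits of Slater states of this kind are standard; see \cite{So,SZT}, and \cite{DL} for trapped gases. Since \eqref{Laplace} is needed for the link to fermions in any case, no separate existence criterion is required.

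\subsection{Pair Statistics and Hyperuniformity}

From now on $\Omega$ is the ball. The radial transform and \eqref{Bessel} give $H(x)=J_{d/2}(K|x|)/\sqrt{v_1(|x|)}$, and \eqref{det} gives $g_2=1-H^2$. The transform of $H^2$ is $(2\pi)^{-d}\,\mathrm{vol}[\Omega\cap(\Omega+k)]=\alpha(|k|;K)$. Together with \eqref{alpha} and \eqref{Bessel2}, this proves the formulas for $S$ and $g_2$. Taking $k=0$ shows that $\int H^2=1$, and therefore
\begin{equation}\label{Z}
v_1(r)-1\le Z(r)\le v_1(r).
\end{equation}

It also shows that $\sigma^2(R)=v_1(R)\int H^2(1-\alpha)$. Write $1-\alpha(2Ru;R)=c(d)\,u\,\mathbf 1_{u<1}+\gamma(u)$. Then
\[
\sigma^2(R)=\frac{s_1(R)}2\Big[c(d)\int_0^{2R}J_{d/2}(Kx)^2dx+\int_0^\infty2R\,J_{d/2}(2KRu)^2\,\frac{\gamma(u)}u\,du\Big].
\]
By \eqref{Bessel2}, the first integral is $(\pi K)^{-1}\ln R+\text{const}+O(1/R)$. By \eqref{alpha}, $\gamma$ does not depend on $R$, the function $\gamma/u^3$ is integrable, and $\gamma/u^2$ is integrable and of bounded variation. So \eqref{Bessel2} and an integration by parts show that the second integral is $\text{const}+O(1/R)$. This completes (b).

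\section{Nearest-Neighbor Functions}

\subsection{Exact Extremal Representations}

The vectors $e_x=H(\cdot-x)$ in $\PW_d(K)$ satisfy $\ip{e_x}f=f(x)$ and $\ip{e_x}{e_y}=H(x-y)$. Consider the trace-class operator $M(r)=\int_{B_r}e_x\otimes e_x\,dx$ on $\PW_d(K)$. We have
\[
\ip f{(I-M)f}=\int_{|x|>r}|f|^2>0\qquad(f\ne0),
\]
so $I-M$ is positive and, by compactness of $M$, invertible. Since $\rho_n$ is the Gram determinant of $e_{x_1},\dots,e_{x_n}$, the first series in \eqref{series} is the Fredholm expansion of $\det(I-M)$ \cite{Si}. The formula for the derivative of a determinant gives
\[
-\frac{E_V'(r)}{E_V(r)}=\operatorname{tr}\big[(I-M)^{-1}M'(r)\big]=\int_{|x|=r}\ip{e_x}{(I-M)^{-1}e_x}\,dS(x).
\]
The integrand is constant by symmetry, and \eqref{CS} evaluates it.

Next, $e_x^0=e_x-H(x)e_0$ is the projection of $e_x$ onto the subspace $\{f(0)=0\}$. As $\|e_0\|=1$, the density $\rho_{n+1}(0,x_1,\dots,x_n)$ is the Gram determinant of $e^0_{x_1},\dots,e^0_{x_n}$. The same argument therefore applies to $E_P$ on that subspace.

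In summary, for any $x_0$ with $|x_0|=r$,
\begin{equation}\label{extremal}
G_V(r)=\max_{f\in\PW_d(K)}\frac{|f(x_0)|^2}{\int_{|x|>r}|f|^2},\qquad
G_P(r)=\max_{\substack{f\in\PW_d(K)\\ f(0)=0}}\frac{|f(x_0)|^2}{\int_{|x|>r}|f|^2}.
\end{equation}
These maxima, taken over nonzero $f$, are analogs of the reciprocal Christoffel function of orthogonal polynomials. Widom \cite{Wi} used a related problem for band-limited functions to study gaps in one dimension.

\subsection{Bounds and Link to Sphere Packings}

Take $f=e_{x_0}$ and $f=e^0_{x_0}$ in \eqref{extremal}. This gives $G_V(r)\ge\|e_{x_0}\|^2=1$ and $G_P(r)\ge\|e^0_{x_0}\|^2=g_2(r)$. Integration gives the upper bounds on $E_V$ and $E_P$. The lower bounds are Markov's inequality for the number of points in the cavity. This proves (c).

Since $v_1(sD)=s^d$, part (c) and \eqref{Z} show that both exclusion probabilities satisfy
\[
1-s^d\le E(sD)\le e^{1-s^d}.
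\]
The limits in (d) follow, and Stirling's formula gives the growth of $D$. Integrating over $s$, with $E_P\le1$ for $s\le1$ and $s^d-1\ge d(s-1)$ for $s\ge1$, we find $d/(d+1)\le\lambda/D\le1+1/d$. The spheres described in (d) do not overlap, and they cover the fraction
\[
v_1(sD/2)\,E_P(sD)\le2^{-d}s^de^{1-s^d}\le2^{-d}.
\]
This proves (d).

\subsection{Large-$r$ Behavior}

\subsubsection{Reduction to Radial Functions}

For $\nu=-\frac12,0,\frac12,1,\dots$ define
\begin{equation}\label{T}
T_\nu=T_\nu(z)=\max\Big\{\frac{|g(1)|^2}{\int_1^\infty|g(x)|^2x^{2\nu+1}dx}\ :\ g\in\PW_{2\nu+2}(z)\text{ radial},\ g\ne0\Big\}.
\end{equation}
We will see in \eqref{TQ} that the maximum exists and is positive.

Put $z=Kr$ and rescale the cavity in \eqref{extremal} to unit radius. Then $r^dG_V(r)$ is the squared norm of evaluation at a unit vector $\omega$, on the space $\PW_d(z)$ normed by $\int_{|x|>1}|f|^2$. Let $Y$ run over homogeneous harmonic polynomials that form an orthonormal basis on the unit sphere. By Section 2.2, this space is the orthogonal sum of its subspaces $\{g(|x|)Y(x)\}$. Squared norms of a functional add over orthogonal summands, and by \eqref{Bochner} a polynomial $Y$ of degree $\ell$ contributes $|Y(\omega)|^2\,T_{\ell+d/2-1}$. Integrating over $\omega$ gives
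\begin{equation}\label{Sigma}
r\,s_1(r)\,G_V(r)=\Sigma(z):=\sum_{\ell\ge0}m_\ell\,T_{\ell+d/2-1}(z).
\end{equation}
This angular decomposition is that of \cite{Sl,GLS}.

Multiplication by $\sin(\pi\,\omega\cdot x/2)$ turns a trial function in $\PW_d(z-\pi/2)$ into one in $\PW_d(z)$ that vanishes at the origin, and it does not decrease the ratio. Hence, for $z>\pi/2$,
\begin{equation}\label{Palm}
\Sigma(z-\pi/2)\le r\,s_1(r)\,G_P(r)\le\Sigma(z).
\end{equation}

It remains to estimate $\Sigma$. Writing $t_+=\max(t,0)$, we will show that
\begin{equation}\label{key}
\big|T_\nu(z)-\tfrac12(z-\nu)_+^2\big|\le6z\qquad\text{for all $\nu$ and all $z\ge1$}.
\end{equation}
The idea is that the excess $T_\nu-\frac12(z-\nu)^2$ is nearly decreasing in $\nu$. It is at most $O(z)$ for the smallest $\nu$ and at least $-O(z)$ for $\nu\approx z$, so it is trapped in between.

\subsubsection{Two Comparisons}

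Restrict a maximizer for $T_{\nu+1/2}$ to a hyperplane through the origin. It becomes a trial function for $T_\nu$ with the same profile $g$, while the weight in \eqref{T} decreases strictly on $x>1$. Thus
\begin{equation}\label{mono}
T_\nu>T_{\nu+1/2}.
\end{equation}

Next restrict a radial $g\in\PW_3(z)$ to a plane tangent to the unit sphere. This gives the function $h(t)=g(\sqrt{1+|t|^2})$ in $\PW_2(z)$. By Fourier inversion and Cauchy--Schwarz,
\[
|g(1)|^2=|h(0)|^2\le\frac{\pi z^2}{(2\pi)^2}\int_{\R^2}|h|^2=\frac{z^2}2\int_1^\infty|g|^2x\,dx\le\frac{z^2}2\int_1^\infty|g|^2x^2dx .
\]
So $T_{1/2}(z)\le z^2/2$. If $g\in\PW_1(z)$ is even, then $g(x)\sin(\pi x/2)/x$ is a trial function for $T_{1/2}(z+\pi/2)$, by \eqref{Bochner} with $d=\ell=1$, and its ratio is no smaller than that of $g$. With \eqref{mono}, this gives
\begin{equation}\label{start}
T_\nu(z)\le T_{-1/2}(z)\le T_{1/2}(z+\pi/2)\le\tfrac12(z+\pi/2)^2 .
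\end{equation}

\subsubsection{A Recurrence in the Order}

Let $C_\nu$ be the operator on $L^2(0,1)$ with the continuous symmetric kernel $C_\nu(x,y)=z\sqrt{xy}\,J_\nu(zxy)$. Put $A_\nu=I-C_\nu^2$ and $j_\nu=C_\nu(1,\cdot)$. By Section 2.2, the trial functions in \eqref{T} are given by
\[
x^{\nu+1/2}g(x)=\int_0^1z\sqrt{xy}\,J_\nu(zxy)\,\varphi(y)\,dy\qquad(x>0),
\]
with $\varphi\in L^2(0,1)$, and $\int_0^\infty|g|^2x^{2\nu+1}dx=\|\varphi\|^2$. So $g(1)=\ip{j_\nu}\varphi$, and the denominator in \eqref{T} is $\ip\varphi{A_\nu\varphi}$. As in Section 4.1, $A_\nu$ is positive and invertible.

Write $A_\nu^{-1}=I+R_\nu$, where $R_\nu=C_\nu A_\nu^{-1}C_\nu$ has the continuous kernel $\ip{C_\nu(x,\cdot)}{A_\nu^{-1}C_\nu(y,\cdot)}$. The function $Q_\nu=A_\nu^{-1}j_\nu$ is real and continuous, and we put $q_\nu=Q_\nu(1)$. By \eqref{CS},
\begin{equation}\label{TQ}
T_\nu=\ip{j_\nu}{Q_\nu}=R_\nu(1,1)>0 .
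\end{equation}

The first two identities in \eqref{Bessel} give
\[
\frac{d}{ds}\big[sJ_\nu(as)J_{\nu+1}(bs)\big]=s\big[bJ_\nu(as)J_\nu(bs)-aJ_{\nu+1}(as)J_{\nu+1}(bs)\big].
\]
Set $a=zx$ and $b=zy$, integrate over $0<s<1$, and multiply by $z^2\sqrt{xy}$. If $W$ denotes multiplication by $zx$, the result reads $C_\nu^2W-WC_{\nu+1}^2=j_\nu\otimes j_{\nu+1}$. The left side equals $WA_{\nu+1}-A_\nu W$, so
\begin{equation}\label{comm}
A_\nu^{-1}W-WA_{\nu+1}^{-1}=Q_\nu\otimes Q_{\nu+1}.
\end{equation}
We draw two conclusions.

First, the left side of \eqref{comm} is $R_\nu W-WR_{\nu+1}$. Evaluating the kernels at $(1,1)$ and using \eqref{mono}, we get
\begin{equation}\label{pos}
q_\nu q_{\nu+1}=z\,(T_\nu-T_{\nu+1})>0 .
\end{equation}

Second, let $\nu\ge1/2$. Apply \eqref{comm} to $j_{\nu+1}$, and apply its adjoint, with $\nu-1$ in place of $\nu$, to $j_{\nu-1}$. This gives
\[
A_\nu^{-1}Wj_{\nu+1}=WQ_{\nu+1}+T_{\nu+1}Q_\nu,\qquad A_\nu^{-1}Wj_{\nu-1}=WQ_{\nu-1}-T_{\nu-1}Q_\nu .
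\]
The third identity in \eqref{Bessel} says that $W(j_{\nu-1}+j_{\nu+1})=2\nu j_\nu$. Adding the two equations and evaluating at $x=1$, we obtain
\begin{equation}\label{rec}
2\nu+T_{\nu-1}-T_{\nu+1}=z\Big(\frac{q_{\nu-1}}{q_\nu}+\frac{q_{\nu+1}}{q_\nu}\Big).
\end{equation}

Rank-one commutator identities like \eqref{comm} are the method of Tracy and Widom \cite{TW}. Equations \eqref{pos} and \eqref{rec} together say that $q_\nu/z$ solves the discrete Painlev\'e II equation, which is well known in this setting for integer $\nu$ \cite{PS,Bo}. We need no theory of that equation, only the positivity of the ratios in \eqref{rec}.

\subsubsection{Summation}

Let $\nu-\mu$ be a positive integer, and sum \eqref{rec} over the orders $\mu+1,\dots,\nu-1$. The right side contains $(\nu-\mu-2)_+$ pairs $p+1/p$ with $p>0$, and its other terms are positive. The left side telescopes. Hence
\[
(\mu+\nu)(\nu-\mu-1)+T_\mu+T_{\mu+1}-T_{\nu-1}-T_\nu\ge2z(\nu-\mu-2).
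\]
By \eqref{mono} and $\mu+\nu\ge0$, this implies
\[
2(T_\mu-T_\nu)\ge2z(\nu-\mu)-(\nu^2-\mu^2)-4z=(z-\mu)^2-(z-\nu)^2-4z .
\]
In terms of the excess $\varepsilon_\nu=T_\nu-\frac12(z-\nu)^2$, we have shown that
\begin{equation}\label{excess}
\varepsilon_\nu\le\varepsilon_\mu+2z\qquad(\nu-\mu=0,1,2,\dots).
\end{equation}

Now let $z\ge1$. For $\mu=-\frac12$ and $\mu=0$, \eqref{start} gives $\varepsilon_\mu\le\pi z/2+\pi^2/8\le3z$. So $\varepsilon_\nu\le5z$ for every $\nu$. If $\mu\le z$, choose $\nu\in[z,z+1)$ in \eqref{excess}. Then $\varepsilon_\nu\ge-\frac12$, and so $\varepsilon_\mu\ge-3z$. If $\nu>z$, choose $\mu\in(z-\frac12,z]$. Then $0<T_\nu<T_\mu\le\frac18+5z$. This proves \eqref{key}.

Very large orders are negligible. For $\nu\ge3z$, the bound in \eqref{Bessel2} and $\Gamma(\nu+1)\ge(\nu/e)^\nu$ give $|C_\nu(x,y)|\le z(e/6)^\nu\le\nu2^{-\nu}\le\frac12$. Thus $T_\nu\le2\nu^24^{-\nu}$ by \eqref{TQ}. Since $m_\ell$ grows at most polynomially, these orders contribute $O(1)$ to \eqref{Sigma}.

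The remaining orders have total multiplicity $O(z^{d-1})$. Put $n=\lfloor z\rfloor$. By \eqref{key}, $T_{\ell+d/2-1}$ is within $O(z)$ of $\binom{n-\ell+2}2$ for $\ell\le n$, and it is $O(z)$ for $\ell>n$. Therefore
\[
\Sigma(z)=\sum_{\ell\le n}m_\ell\binom{n-\ell+2}2+O(z^d).
\]
The sum is the coefficient of $t^n$ in $(1+t)/(1-t)^{d+2}$, which is $\binom{n+d+1}{d+1}+\binom{n+d}{d+1}$. Hence
\[
\Sigma(z)=\frac{2z^{d+1}}{(d+1)!}+O(z^d).
\]
By \eqref{Sigma} and \eqref{Palm}, both $G_V$ and $G_P$ satisfy
\[
s_1(r)\,G(r)=\frac{2K^{d+1}}{(d+1)!}\,r^d+O(r^{d-1}).
\]
Integrating $-E'/E=s_1G$ gives (e) and completes the proof of the theorem. \qed

\section{Conclusions and Discussion}

The proof rests on three identities: the Laplace expansion \eqref{Laplace}, the extremal formula \eqref{extremal}, and the commutator \eqref{comm}. It treats even and odd dimensions alike, and the particle statistics follow from the void statistics through the single comparison \eqref{Palm}.

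The estimate \eqref{key} is a uniform, differentiated form of the large-order law used in \cite{GLS}. Indeed, for $z\ge\nu>0$,
\[
\int_\nu^z\frac{(t-\nu)^2}{2t}\,dt=\frac{z^2}4-\nu z+\frac{\nu^2}2\ln\frac z\nu+\frac{3\nu^2}4,
\]
which is the Gross--Witten--Wadia expression. We have not seen it obtained before by trapping the excess as in \eqref{excess}. The method gives only the leading term. Sharper expansions are known for $d=1$ and for fixed order \cite{TW,Eh}. Parts (b)--(e) concern the Fermi sphere, and we make no such claims for Fermi shells.

For $d=1,2,3,4$, the slopes of $G_V$ and $G_P$ in (e) are $\pi^2/2$ and approximately $2.363$, $1.531$ and $1.124$. The numerical extrapolations in \cite{TSZ} for $d=2,3,4$ lie somewhat higher. As $d\to\infty$, Stirling's formula shows that the slope is asymptotic to $2\pi/(\sqrt e\,d)$, whereas a unit-density Poisson law in dimension $d+1$ would give $\sqrt{2\pi/d}$. The analogy with that Poisson process therefore holds for the exponent $d+1$, but the closing suggestion in Section 5 of \cite{TSZ}, that the constants also approach each other, does not hold in the sense of their ratio.

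\end{document}
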